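# The narrowest bins and windows for asymptotic equivalence of random design regression and the Gaussian location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression on [0, 1] with a uniform random design and standard normal errors is asymptotically equivalent to a Gaussian location problem when the regression function has smoothness $\alpha>1/2$. We determine how local an equivalence mapping can be. The lower bounds allow arbitrary nonlinear local maps, with arbitrary auxiliary randomness shared between locations. We take $1/2<\alpha\le1$.

Over Hölder and Sobolev balls, a map that works bin by bin needs order $n^{1/3}$ observations per bin to produce the location problem, and order $n^{1/2}$ to go back. Overlapping windows can be polynomially narrower. Over Hölder balls the critical number of observations per window for producing the location problem is $n^{\kappa(\alpha)}$, where $\kappa(\alpha)=\max\{2/7,\ (5-2\alpha)/(14-2\alpha)\}$. For $\alpha>7/10$, over either kind of ball, $n^{2/7}$ is critical for equivalence in both directions.

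Below each of these orders the worst case total variation error of every map, or pair of maps, tends to one. Above it we construct maps whose error tends to zero.

*Key words:* Nonparametric regression; Random design; Equivalence; Binning; Bandwidth; Lower bound.

## 1 Introduction

Brown and Low (1996) showed that nonparametric regression is asymptotically equivalent to white noise with drift, and hence to an infinite dimensional normal location problem. For random designs, equivalence at every smoothness $\alpha>1/2$ was proved by Brown, Cai, Low and Zhang (2002). Reiß (2008) treated several dimensions, and Jirak, Meister and Rohde (2026) treated additive models.

Brown and Zhao, referred to as BZ, look for an especially simple mapping. They average the responses in $m$ bins, compute series coefficients, and add independent noise. They ask whether a moving kernel can replace the bins, and whether the bins can be as narrow as the windows of Efromovich (1999), which hold a logarithmic number of observations.

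We study these questions for all maps that use the data locally. Let $L$ be $n$ times the width of a bin, or $n$ times the radius of a window. Call $L_n^*$ *critical* if the smallest worst case error tends to one when $L/L_n^*\to0$ and to zero when $L/L_n^*\to\infty$. For a uniform design and $1/2<\alpha\le1$ we obtain the following critical sizes.

| Maps | Class | Regression to location | Location to regression |
|---|---|---|---|
| Bins | Hölder or Sobolev | $n^{1/3}$ | $n^{1/2}$ |
| Windows | Hölder, $\alpha\le7/10$ | $n^{(5-2\alpha)/(14-2\alpha)}$ | at most $n^{1/2}$ |
| Windows | Hölder or Sobolev, $\alpha>7/10$ | $n^{2/7}$ | at most $n^{2/7}$ |

The two entries marked "at most" are upper bounds only. Thus logarithmic windows are far too narrow for a local map, but suitable moving windows do strictly better than any use of fixed bins. The mapping of BZ also truncates a series, which need not be a local operation, so Section 3.1 examines it separately. With the cosine basis it fails for every bin width allowed in BZ when $1/2<\alpha\le3/4$.

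The exponents have a short explanation. Because a bin count is random, the variance of a bin average is too large by a factor of about $1+1/L$. Over $m=n/L$ bins this is visible unless $m/L^2\to0$, which gives $n^{1/3}$. Averaging neighbouring bins and then adding noise removes the excess at all but a fraction $L^{-1/2}$ of the frequencies. The condition becomes $m/L^{5/2}\to0$, which gives $n^{2/7}$. For rough functions less averaging is affordable.

The bin averages also have excess kurtosis of order $1/L$, and this must be removed too. Our construction therefore has three steps.

(i) Form bin averages and standardized contrasts within the bins.

(ii) In randomly chosen blocks of bins, smooth the averages over neighbouring bins and add non-Gaussian noise that cancels most of the fourth cumulant.

(iii) Smooth once more and add Gaussian noise that corrects most of the covariance.

The matching lower bound shows that a successful map must reproduce the score function very closely. A sum of local statistics cannot do this at two separated parameter values.

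Several ingredients come from earlier work. The dyadic contrasts in (i) follow Brown, Cai, Low and Zhang (2002), the closest previous construction. Filling up a covariance with Gaussian noise is used in BZ, Carter (2006) and Reiß (2008). Lower bounds that aggregate many small decision problems go back to Brown and Zhang (1998). The $1/L$ loss is an instance of the statistical curvature of Efron (1975). Deficiency restricted to coordinatewise kernels is considered by Issartel and Roueff (2026) in connection with privacy. We know of no earlier lower bound on the locality of a mapping for random design regression.

## 2 Nonparametric formulations

### 2.1 Nonparametric regression

One observes the unordered set of pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $Y_i=f(X_i)+\epsilon_i$. The $X_i$ are uniform on $[0,1]$, the $\epsilon_i$ are standard normal, and all are independent. Call this law $P_f$. In the *Poisson model* the sample size is instead Poisson with mean $n$.

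### 2.2 Infinite dimensional location problem

For an orthonormal basis $\{\varphi_j\}$ one observes independent $Z_j\sim N(\theta_j,1/n)$, with $\theta_j=\int f\varphi_j$. Whatever the basis, this is the same as observing

$$Z(x)=\int_0^xf+n^{-1/2}W(x),\qquad 0\le x\le1,$$

with $W$ a Brownian motion, through $Z_j=\int\varphi_j\,dZ$. Call this law $Q_f$. We write $Z(I)$ for the increment over an interval $I$.

### 2.3 Hölder and Sobolev balls

Fix $1/2<\alpha\le1$ and $B>0$. The Hölder ball $H_\alpha(B)$ consists of the $f$ with $|f|\le B$ and $|f(x)-f(y)|\le B|x-y|^\alpha$. The Sobolev ball $S_\alpha(B)$ consists of the $f$ with $\sum j^{2\alpha}\theta_j^2\le B$ in the cosine basis $\varphi_1=1$, $\varphi_j(x)=\sqrt2\cos(\pi(j-1)x)$.

The parameter space $\mathscr F$ is one of these balls. Both contain all small constants, and both satisfy

$$\iint_{|x-y|\le r}(f(x)-f(y))^2\,dx\,dy\le Cr^{1+2\alpha}.\tag{1}$$

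For $S_\alpha(B)$, apply Parseval's identity to the even periodic extension of $f$. Throughout, $c$ and $C$ are positive constants independent of $n$ and $f$, and $n$ is large.

## 3 Local equivalence mappings

Put $I_k=[(k-1)/m,k/m)$ and $L=n/m$. Let $N_k$ be the number of observations in $I_k$ and $\bar Y_k$ their average response, with $\bar Y_k=0$ if $N_k=0$.

### 3.1 Counterexample

Use the cosine basis. Let $u_k\in\mathbb R^m$ be $m^{-1/2}$ times the average of $(\varphi_1,\dots,\varphi_m)'$ over $I_k$. Then $\sum u_ku_k'\le I$. After multiplication by $\sqrt n$, the vector in display (35) of BZ is

$$G=\sum_k\sqrt L\,\bar Y_ku_k+N\Big(0,\ I-\sum_ku_ku_k'\Big).$$

At $f=0$ it should be close in total variation to $N(0,I_m)$. We show that *the distance tends to one if $m/n^{2/3}\to\infty$ and $m\le n^{1-\epsilon}$ for some $\epsilon>0$.*

Averaging over a bin multiplies the midpoint value of $\varphi_j$ by $(\sin v)/v$, where $v=\pi(j-1)/(2m)$. Hence $\sum|u_k|^2\ge4m/\pi^2$, while $|u_k|\le1$. With probability tending to one, all $N_k$ lie in $[L/2,2L]$. Given such counts, $|G|^2$ has variance at most $8m$, and its mean exceeds $m$ by

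$$\sum|u_k|^2\Big(\frac L{N_k}-1\Big)\ \ge\ \sum|u_k|^2\frac{L-N_k}L+\sum|u_k|^2\frac{(N_k-L)^2}{2L^2}.$$

The first sum on the right has mean zero and variance at most $m/L$. The second has mean at least $cm/L$ and, by the inequality of Efron and Stein (1981), variance $O(m/L^2)$. Since $m/L\gg\sqrt m$, the event $|G|^2>m+cm/(2L)$ has probability tending to one. Under $N(0,I_m)$ its probability tends to zero.

BZ require $m/n^{1/(2\alpha)}\to\infty$ and $m=o(n^{1-\epsilon})$. Thus display (35) of their Theorem 5.1 fails for all admissible $m$ when $1/2<\alpha\le3/4$. This concerns the mapping only; the two experiments are still asymptotically equivalent.

### 3.2 Bin maps and window maps

The *part on an interval $I$* of a regression sample is the set of pairs with $X_i\in I$. The part of $Z$ on $I$ is the collection of its increments within $I$. A randomized map is a measurable function of the input and an independent random element $U$. The law of $U$ is arbitrary but does not depend on $f$.

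**Definition.** A map is an *$m$-bin map* if, for each $k$, the part of its output on $I_k$ is a function of $U$ and the part of its input on $I_k$. It is a *window map of range $r$* if, for every interval $I$, the part of its output on $I$ is a function of $U$ and the part of its input within distance $r$ of $I$.

Any kernel smoother of support radius $r$, followed by the addition of any independent noise process, is a window map of range $r$. Define

$$\delta_n^{\rm bin}(m)=\inf_T\sup_{f\in\mathscr F}\|TP_f-Q_f\|_{TV},\qquad \bar\delta_n^{\rm bin}(m)=\inf_T\sup_{f\in\mathscr F}\|TQ_f-P_f\|_{TV},$$

with infima over $m$-bin maps. Total variation is normalized to be at most one. Define $\delta_n^{\rm win}(r)$ and $\bar\delta_n^{\rm win}(r)$ in the same way with window maps.

### 3.3 Three inequalities

If $\Sigma$ has its spectrum in $[1/2,2]$, Pinsker's inequality gives, also in infinite dimension,

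$$\|N(\mu,\Sigma)-N(\mu',I)\|_{TV}^2\le C\{|\mu-\mu'|^2+\operatorname{tr}(\Sigma-I)^2\}.\tag{2}$$

If $P_i$ has density $F_i$ with respect to $Q_i$, subadditivity of squared Hellinger distance gives

$$\|\otimes P_i-\otimes Q_i\|_{TV}^2\le\sum\|F_i-1\|_{L^2(Q_i)}^2.\tag{3}$$

Finally, an event $E$ determined by the part of the sample on $[0,1/2]$ satisfies

$$P_f(E)\le C\,P_f^{\rm Poisson}(E).\tag{4}$$

Indeed, when that part has $k$ points, the likelihood ratio is $\Pr(\mathrm{Poi}(n/2)=n-k)/\Pr(\mathrm{Poi}(n)=n)$. This is bounded by Stirling's formula.

## 4 Construction and results for bins

### 4.1 Bin averages and contrasts

Let $J$ range over the bins and all intervals obtained from them by repeated halving. Let its halves $J',J''$ contain $N',N''$ observations. If both counts are positive, put $G_J=N'N''/(N'+N'')$ and

$$T_J=\sqrt{G_J}\,(\bar Y_{J'}-\bar Y_{J''}).$$

Otherwise put $G_J=0$ and let $T_J$ be an independent standard normal variable. Write

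$$V_k=\sqrt L\,\bar Y_k,\qquad \mu_k=\sqrt L\,\bar f_k,\qquad \theta_J=|J|^{-1/2}\Big(\int_{J'}f-\int_{J''}f\Big),$$

where $\bar f_k$ is the average of $f$ over $I_k$.

Under $Q_f$ the variables $\sqrt{nm}\,Z(I_k)$ and $\sqrt{n/|J|}\,(Z(J')-Z(J''))$ are independent, with laws $N(\mu_k,1)$ and $N(\sqrt n\theta_J,1)$. They determine $Z$ bin by bin through its Haar expansion. Our maps insert $T_J$ and a modification of $V_k$ into that expansion.

Below, $H_i$ is the $i$th monic Hermite polynomial and $\|\cdot\|$ is the $L^2$ norm under a standard normal law.

**Lemma 4.1** *Suppose $m\to\infty$ and $L/n^{1/4}\to\infty$. Uniformly over $\mathscr F$, the law of $((V_k),(T_J))$ is within $o(1)$ in total variation of the law of independent variables*

$$\mu_k+\sigma x_k,\qquad N(\sqrt n\theta_J,1).$$

*Here $\sigma^2=1+O(1/L)$. Each $x_k$ has the same law, a mixture of $N(0,1+\eta)$ over $|\eta|\le1/2$. Its density with respect to $N(0,1)$ is*

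$$F_1=1+\lambda H_4+R_1,\qquad0\le\lambda\le C/L,\qquad\|R_1\|\le CL^{-3/2}.\tag{5}$$

**Proof.** No bin is empty, with probability tending to one. Given the design, the $\sqrt{N_k}\bar Y_k$ and the $T_J$ with $G_J>0$ form an orthogonal transformation of the responses. So the $\sqrt{N_k}\bar Y_k$ and all the $T_J$ are independent normal variables of variance one. Let $e$ be the vector of their conditional means minus $(\sqrt{N_k}\bar f_k,\sqrt n\theta_J)$.

Let $v_J$ be the variance of $f$ under the uniform law on $J$. Let $\Delta_J$ be the difference of its averages on $J'$ and $J''$, so that $\Delta_J^2\le4v_J$ and $\sqrt n\theta_J=\sqrt{n|J|}\Delta_J/2$. Given $N',N''$, the conditional mean of $T_J$ has expectation $\sqrt{G_J}\Delta_J$ and variance at most $2v_J$. Since $G_J$ is 1-Lipschitz in each count,

$$E\Big(\sqrt{G_J}-\frac{\sqrt{n|J|}}2\Big)^2\le\frac4{n|J|}E\Big(G_J-\frac{n|J|}4\Big)^2\le8.$$

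Thus $Ee_J^2\le Cv_J$. Likewise $Ee_k^2\le v_{I_k}$. By (1),

$$E|e|^2\le C\sum_{i\ge0}(2^im)^{1-2\alpha}\le Cm^{1-2\alpha}\to0.\tag{6}$$

By (2) we may therefore replace $e$ by zero.

Couple the $N_k$ with independent Poisson($L$) counts $N_k^*$ by adding or deleting observations. Then $E\sum(N_k-N_k^*)^2\le\sqrt n+L$. Let $d_k$ be $L/N_k^*$ clipped to $[0.99,1.01]$. With probability tending to one, all $L/N_k$ and $L/N_k^*$ lie in this interval. Then

$$\sum(L/N_k-d_k)^2\le CL^{-2}\sum(N_k-N_k^*)^2=o_P(1).$$

By (2) we may replace the conditional variances $L/N_k$ of the $V_k$ by the $d_k$.

Put $\sigma^2=Ed_1$ and $\eta=d_1/\sigma^2-1$. We have $d_1=1-(N_1^*-L)/L+O((N_1^*-L)^2/L^2)$, so $\sigma^2=1+O(1/L)$. Also $E\eta=0$, $E\eta^2\le C/L$ and $E|\eta|^3\le CL^{-3/2}$. The density of $N(0,1+\eta)$ relative to $N(0,1)$ is $\sum_i\eta^iH_{2i}/(2^ii!)$, and $\|H_{2i}\|\le2^ii!$. Averaging over $\eta$ gives (5). □

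### 4.2 The critical bin sizes

**Theorem 4.1** *Let $\mathscr F$ be $H_\alpha(B)$ or $S_\alpha(B)$, with $1/2<\alpha\le1$, and let $L=n/m$.*

*(a) $\delta_n^{\rm bin}(m)\to1$ if $L/n^{1/3}\to0$, and $\delta_n^{\rm bin}(m)\to0$ if $L/n^{1/3}\to\infty$.*

*(b) $\bar\delta_n^{\rm bin}(m)\to1$ if $L/n^{1/2}\to0$, and $\bar\delta_n^{\rm bin}(m)\to0$ if $L/n^{1/2}\to\infty$.*

**Proof.** *Upper bounds.* By subdividing the bins we may assume $m\to\infty$. For (a), use $V_k$ and $T_J$ unchanged. By Lemma 4.1, (2) and (3), the error is at most $C\sqrt m/L+o(1)$.

For (b), draw the design as part of $U$. Set $\bar Y_k=mZ(I_k)$, and set $T_J=\sqrt{n/|J|}\,(Z(J')-Z(J''))$ whenever $G_J>0$. Invert the orthogonal transformation in each bin to obtain responses. Outside an event of vanishing probability, (2) bounds the squared conditional error by $C\{|e|^2+\sum(N_k/L-1)^2\}$. This has expectation at most $C(m^{1-2\alpha}+m/L)\to0$.

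*Lower bounds.* By merging consecutive bins we may assume $L\ge n^{1/4}$. Now $m=n/L$ need not be an integer. Use only the bins inside $[0,1/2]$. Fix an integer $q$ and consider the constants $f=t/\sqrt L$ with $t\in\{1/q,2/q,\dots,1\}$. Constants in the rest of this proof may depend on $q$.

To each $t$ we attach finitely many uniformly bounded functions of the output in one bin, and we choose a tolerance $\varepsilon$ with $\varepsilon\sqrt m\to\infty$. All regression expectations are computed in the Poisson model. Let $\mathcal A_t$ be the event that each attached function has an average over the bins within $\varepsilon$ of its expectation in the target experiment. By Chebyshev's inequality and (4), $\mathcal A_t$ has probability tending to one in the target experiment.

Given $U=u$, the outputs in different bins are independent, provided the input in (a) is the Poisson sample. Call $t$ *good for $u$* if the conditional expectation of every such average is within $2\varepsilon$ of its target. If $t$ is not good, Chebyshev's inequality and (4) show that $\mathcal A_t$ has conditional probability $o(1)$ under the map, uniformly in $u$.

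We show that at most two values of $t$ are good for any $u$. Averaging over $t$ and $u$ then gives an error of at least $1-2/q-o(1)$, and $q$ is arbitrary.

(a) For $t<t'$, attach to both values the indicator that $\sqrt{nm}\,Z(I_k)>(t+t')/2$. As a test of $t$ against $t'$, it has error sum $2\Phi(-(t'-t)/2)$ in the target experiment. Put $D=N_k/L$. Any test based on one Poisson bin has error sum at least

$$2E\Phi\big(-(t'-t)\sqrt D/2\big)\ge2\Phi(-(t'-t)/2)+c/L.$$

The inequality holds because the integrand is convex in $D\ge0$ and strongly convex near 1, while $ED=1$ and $L\,E[(D-1)^2;\,|D-1|\le1/2]\to1$. With $\varepsilon=c/(8L)$, at most one $t$ is good.

(b) For an output bin let $D=N_k/L$ and $S=L^{-1/2}\sum_{X_i\in I_k}Y_i$. For the input let $V=\sqrt{nm}\,Z(I_k)$. The likelihood ratios against $t=0$ in the target bin and the input bin are

$$p_t=e^{tS-t^2D/2},\qquad \tilde p_t=e^{tV-t^2/2}.$$

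Take $t_1<t_2<t_3$, write $t_2=wt_1+(1-w)t_3$, and put $\gamma=(t_2-t_1)(t_3-t_2)/2$. Then

$$p_{t_2}=e^{\gamma D}p_{t_1}^wp_{t_3}^{1-w},\qquad\tilde p_{t_2}=e^\gamma\tilde p_{t_1}^w\tilde p_{t_3}^{1-w}.$$

Let $E=\{1+L^{-1/2}\le D\le2,\ |S|\le1\}$, and attach $g_i=1_Ep_{t_2}/p_{t_i}$ to $t_i$. The three target expectations all equal the probability of $E$ at $t_2$, which is at least $c$. On the other hand, the arithmetic-geometric mean inequality gives, pointwise,

$$wg_1\tilde p_{t_1}+(1-w)g_3\tilde p_{t_3}\ge1_Ee^{\gamma(D-1)}\tilde p_{t_2}\ge(1+\gamma L^{-1/2})g_2\tilde p_{t_2}.$$

Integrate under $Q_0$ with $u$ fixed, and average over bins. If $\varepsilon$ is a small enough multiple of $L^{-1/2}$, the three values cannot all be good. □

## 5 Results for windows

### 5.1 Main theorem

Recall that $\kappa(\alpha)=\max\{2/7,(5-2\alpha)/(14-2\alpha)\}$. It equals $2/7$ for $\alpha\ge7/10$, and it is less than $4/13<1/3$ for every $\alpha>1/2$.

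**Theorem 5.1** *Let $\mathscr F=H_\alpha(B)$ with $1/2<\alpha\le1$, or $\mathscr F=S_\alpha(B)$ with $7/10<\alpha\le1$. Then*

$$\delta_n^{\rm win}(r)\to\begin{cases}1&\text{if }nr/n^{\kappa(\alpha)}\to0,\\0&\text{if }nr/n^{\kappa(\alpha)}\to\infty.\end{cases}$$

**Remark 5.1.** When $nr/n^{2/7}\to0$, the lower bound holds for every class containing all small nonnegative constants. So greater smoothness cannot reduce the critical range below $n^{-5/7}$.

**Remark 5.2.** For Hölder balls, the results of this section extend to a known design distribution $H$ with a positive, continuously differentiable density $h$. The target is then $dZ=f\,dx+(nh)^{-1/2}dW$, as in BZ. The changes $X\mapsto H(X)$ and $\tilde Z(H(x))=\int_0^xh\,dZ$ reduce this to the uniform case. They alter ranges and Hölder radii only by constant factors.

The construction follows, and the lower bound is proved in Section 6.1. Both depend on the quantities

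$$b=\min(1,m^\alpha/\sqrt n),\qquad\Psi=\frac m{L^{5/2}b^{1/2}},\qquad L=n/m.\tag{7}$$

For $1\le m\le n$ we have $b\ge L^{-1/2}$. Substitution gives

$$\Psi=\max\Big\{\big(n^{2/7}/L\big)^{7/2},\ \big(n^{(5-2\alpha)/(14-2\alpha)}/L\big)^{(7-\alpha)/2}\Big\}.$$

Thus $\Psi\to0$ if $L/n^{\kappa(\alpha)}\to\infty$, and $\Psi\to\infty$ if $L/n^{\kappa(\alpha)}\to0$.

### 5.2 The construction

Suppose $nr/n^{\kappa(\alpha)}\to\infty$. Choose an integer $m\ge5/r$ for which $\Psi\to0$ and $\Psi\ge1/\log n$. Then $L=n^{\kappa(\alpha)+o(1)}$, so $m\ge L^2$. Put $p=\Psi b$, and note that $pL\to\infty$.

By Lemma 4.1 it suffices to turn $v=\mu+\sigma x$ into $N(\mu,I_m)$ with error $o(1)$, using for the $k$th coordinate only the $v_j$ with $|j-k|\le4$. The resulting map has range $5/m$.

Any $M\ge3$ consecutive bins can be arranged in a cycle in which neighbouring indices differ by at most two: list the odd indices upwards and then the even ones downwards. Let $A$ be the moving average on this cycle with weights $(1/8,3/4,1/8)$, and let $S=(I-A^2)^{1/2}$. In the discrete Fourier basis their eigenvalues are

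$$a_j=1-\tfrac12\sin^2(\pi j/M)\ge\tfrac12,\qquad s_j=(1-a_j^2)^{1/2}\ge c|j|/M\quad(|j|\le M/2).$$

By (1),

$$\sum_{|j-k|\le2}(\mu_j-\mu_k)^2\le Cnm^{-2\alpha}\le Cb^{-2}.\tag{8}$$

The next lemma supplies the noise for step (ii). Its point is that the squared error for a block of $M$ bins falls from the order $M/L^2$ to the order $1/L^2$.

**Lemma 5.1** *Let $M\asymp\sqrt{pL}$, and let $x\in\mathbb R^M$ have independent coordinates as in Lemma 4.1. There is a law for an independent vector $\zeta$ with the following property. For any $|\nu|\le1$, let $y=x$ with probability $1-p$, and $y=A(x+\nu)+S\zeta$ with probability $p$. Then the density $D_\nu$ of $y$ relative to $N(0,I_M)$ satisfies*

$$\|D_\nu-1\|^2\le C(L^{-2}+p^2|\nu|^2).$$

**Proof.** We use three standard facts about the fourth Hermite chaos; see Janson (1997).

- It is identified with the symmetric tensors of order four, with $H_4(u'x)$ corresponding to $u^{\otimes4}$ for unit $u$. The squared $L^2$ norm is 24 times the squared Hilbert-Schmidt norm.
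- If $x,\zeta$ are independent standard normal vectors, conditional expectation given $Ax+S\zeta$ acts as $A^{\otimes4}$ on such functions of $x$, and as $S^{\otimes4}$ on such functions of $\zeta$.
- The $L^8$ norm on this chaos is at most an absolute constant times the $L^2$ norm.

By (5), the relative density of $x$ is $F=1+\psi+R$, where

$$\psi=\lambda\sum_kH_4(x_k),\qquad\|R\|^2\le C\Big(\frac M{L^3}+\frac{M^2}{L^4}\Big)\le\frac C{L^2},\qquad\|F-1\|^2\le\frac{CM}{L^2}.\tag{9}$$

In the Fourier basis, the tensor of $\psi$ has entry $\lambda/M$ at each of the $M^3$ quadruples $\mathbf j$ with $j_1+j_2+j_3+j_4\equiv0\pmod M$. Its other entries vanish.

Put $s(\mathbf j)=\prod_is_{j_i}$ and $a(\mathbf j)=\prod_ia_{j_i}$. For a uniformly chosen such quadruple, any three coordinates are independent and uniform. Write $s(\mathbf j)=\prod_i\prod_{l\ne i}s_{j_l}^{1/3}$. Hölder's inequality gives

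$$E[s(\mathbf j)^{-2/3};\ s(\mathbf j)>0]\le\Big(\frac1M\sum_{j\ne0}s_j^{-8/9}\Big)^3\le C.$$

Also $\Pr(s(\mathbf j)=0)\le4/M$. Consequently

$$\Pr(s(\mathbf j)<M^{-3/2})\le C/M,\qquad E[s(\mathbf j)^{-2};\ s(\mathbf j)\ge M^{-3/2}]\le CM^2.\tag{10}$$

Let $g_0$ be the element of the fourth chaos with entries

$$-\frac\lambda{pM}\,\frac{1-p+p\,a(\mathbf j)}{s(\mathbf j)}$$

at those quadruples with $s(\mathbf j)\ge M^{-3/2}$, and zero elsewhere. The entries are invariant under permutations and under $\mathbf j\mapsto-\mathbf j$, so $g_0$ is well defined and real. By (10) and $pL\asymp M^2$,

$$\|g_0\|^2\le\frac{CM^3}{(pL)^2}\le\frac CM,\qquad\|(1-p)\psi+pA^{\otimes4}\psi+pS^{\otimes4}g_0\|^2\le\frac C{L^2}.\tag{11}$$

Let $g$ be $g_01\{|g_0|\le1/2\}$ minus its Gaussian mean. Then $|g|\le1$, $\|g\|\le\|g_0\|$, and $\|g-g_0\|^2\le2^6Eg_0^8\le CM^{-4}$. Let $\zeta$ have density $1+g$ relative to $N(0,I_M)$.

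The relative density of $Ax+S\zeta$ is the conditional expectation, under the standard normal law of $(x,\zeta)$, of

$$F(x)(1+g(\zeta))=1+\psi(x)+g_0(\zeta)+\big[R(x)+(g-g_0)(\zeta)+(F(x)-1)g(\zeta)\big].$$

By (9) and (11), the bracket has squared norm at most $C(L^{-2}+M^{-4})$. It enters $D_0$ with weight $p$, and $p^2M^{-4}\asymp L^{-2}$. The second bound in (11) now gives $\|D_0-1\|^2\le CL^{-2}$.

Let $F_\nu$ be the relative density of $x+\nu$. The same representation gives $\|D_\nu-D_0\|\le2p\|F_\nu-F\|$. The relative densities of $N(u,1+\eta)$ and $N(u',1+\eta')$ have inner product

$$(1-\eta\eta')^{-1/2}\exp\Big\{\frac{2uu'+\eta'u^2+\eta u'^2}{2(1-\eta\eta')}\Big\}.$$

Multiply over coordinates and average over the mixing variables. Both $\langle F_\nu,F_\nu\rangle$ and $\langle F_\nu,F\rangle$ are within factors $e^{\pm C|\nu|^2}$ of $\|F\|^2$, which is bounded. Hence $\|F_\nu-F\|^2\le C|\nu|^2$. □

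**Proof of the upper bound in Theorem 5.1.** For step (ii), split the bins into consecutive blocks of sizes $M\asymp\sqrt{pL}$. Independently in each block, replace $v$ by $Av+\sigma S\zeta$ with probability $p$, and otherwise leave it alone. The result is $\mu+\sigma y$, with $y$ as in Lemma 5.1 and $\nu=(I-A^{-1})\mu/\sigma$.

By (8), the sum of $|\nu|^2$ over the blocks is at most $Cnm^{-2\alpha}\le Cb^{-2}$. Every block has $|\nu|\le1$. In the Hölder case this is because $|\nu|^2\le CMLm^{-2\alpha}\le CL^{3/2}/m\to0$. In the Sobolev case it is because $nm^{-2\alpha}\to0$, since $m=n^{5/7-o(1)}$ and $\alpha>7/10$. By Lemma 5.1 and (3), the squared distance of the whole vector from $N(\mu,\sigma^2I)$ is at most

$$C\Big(\frac m{L^2\sqrt{pL}}+\frac{p^2}{b^2}\Big)=C(\Psi^{1/2}+\Psi^2)\to0.$$

For step (iii), let $A$ now be the moving average on a cycle through all $m$ bins. Apply $A_p=(1-p)I+pA$, and add independent $N(0,(I-\sigma^2A_p^2)_+)$ noise, where $+$ denotes the positive part of a symmetric matrix. This takes $N(\mu,\sigma^2I)$ to

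$$N\big(A_p\mu,\ I+(\sigma^2A_p^2-I)_+\big).$$

By (8), $|A_p\mu-\mu|^2\le C\Psi^2$. The eigenvalues of $(\sigma^2A_p^2-I)_+$ are at most $C/L$, and they vanish unless $p\sin^2(\pi j/m)\le C/L$. Their squares therefore sum to at most

$$CL^{-2}\big(1+m/\sqrt{pL}\big)\le C(L^{-2}+\Psi^{1/2}).$$

Apply (2). Each of the two steps reaches at most two bins in either direction, as required. □

### 5.3 The converse; full equivalence

With bins, the converse mapping needs many more observations than the forward mapping. With windows this extra cost disappears when $\alpha>7/10$.

**Theorem 5.2** *Let $\mathscr F$ be $H_\alpha(B)$ or $S_\alpha(B)$, with $7/10<\alpha\le1$. If $n^{5/7}r\to\infty$, then $\bar\delta_n^{\rm win}(r)\to0$. Consequently $\max\{\delta_n^{\rm win}(r),\bar\delta_n^{\rm win}(r)\}$ tends to zero if $n^{5/7}r\to\infty$, and to one if $n^{5/7}r\to0$.*

The mapping is described with the proof in Section 6.2.

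## 6 Proofs

### 6.1 The lower bound in Theorem 5.1

Put $m=1/r$, not necessarily an integer, and $L=nr$. Enlarging the range if necessary, assume $n^{1/4}\le L\le n^{1/3}$. For a Hölder ball take $b$ from (7) and put $\beta=B\sqrt L\,m^{-\alpha}$. For Remark 5.1, which covers the Sobolev case, take instead $b=1$ and $\beta=0$. In either case $\Psi=mL^{-5/2}b^{-1/2}\to\infty$.

Put $\omega=\min(\Psi^{1/5},\log n)$ and $M=\lceil\omega^2\sqrt{bL}\rceil$. Then

$$m\ge L^{9/4},\qquad mM=o\big((m/(\omega L))^2\big),\qquad\frac{\omega^2b}{M^2}\le\frac1{\omega L},\qquad\beta^2\sqrt m\log n\to0.\tag{12}$$

The first relation uses $b\ge L^{-1/2}$. The last uses $L\le\sqrt m$ and $\alpha>1/2$.

**Step 1. A subfamily and its scores.** Let $\Lambda_j(x)=(1-|mx-j|)_+$. For $\tau=(t,a)\in[0,1]\times[0,\beta]^5$ put

$$f_\tau=L^{-1/2}\Big(t+\sum_ja_{j\bmod5}\Lambda_j\Big).$$

These functions lie in $\mathscr F$. Indeed, they tend uniformly to zero, and their increments are at most $L^{-1/2}\beta\min(1,m|x-y|)$. Give $\tau$ the uniform distribution.

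Let $q=\lfloor m/20\rfloor$ and $K=\{5,\dots,5q+4\}$. Under $Q_{f_\tau}$ the variables $\sqrt{nm}\int\Lambda_k\,dZ$ are jointly normal, with covariances and means

$$\Gamma_{jk}=m\int\Lambda_j\Lambda_k,\qquad\mu_k=t+\sum_j\Gamma_{kj}a_{j\bmod5}.$$

The matrix $\Gamma$ is tridiagonal with entries $1/6,2/3,1/6$. Let $V_k$, $k\in K$, now denote these variables clipped to $[-\log n,\log n]$. Under $Q_{f_\tau}$ no clipping occurs, with probability tending to one. The integrals are defined for any continuous path by integration by parts.

Fix a window map and a value $U=u$, and apply the map to the Poisson sample, extending its local functions arbitrarily to configurations on which they are undefined. Write $E_\tau$ for expectation in this model. All estimates below are uniform in the map and in $u$. Each $V_k$ is a function of the four cells $I_{k-1},\dots,I_{k+2}$, so the $V_k$ are 3-dependent.

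Define the scores

$$S_j^\tau=L^{-1/2}\sum_i\Lambda_j(X_i)(Y_i-f_\tau(X_i)).$$

They have mean zero and covariance $\Gamma$. Put $c_{kj}=\operatorname{Cov}_\tau(V_k,S_j^\tau)$, which vanishes for $|j-k|>2$. For a residue $z$ modulo 5 and $|i|\le2$, put

$$g_z(\tau)=\frac1q\sum_{k\in K,\ k\equiv z}(E_\tau V_k-\mu_k),\qquad d_{z,i}=\frac1q\sum_{k\in K,\ k\equiv z}(c_{k,k+i}-\Gamma_{k,k+i}).$$

Differentiating the likelihood gives

$$\frac{\partial g_z}{\partial t}=\sum_{|i|\le2}d_{z,i},\qquad\frac{\partial g_z}{\partial a_{(z+i)\bmod5}}=d_{z,i}.\tag{13}$$

The $l$th derivative of $g_z$ in any one coordinate is at most $C_l\log n$ in absolute value. To see this, condition on the design in the four cells, which contain $N$ points, say. The $l$th derivative of their likelihood ratio is a Hermite polynomial in a normal variable, with $L^2$ norm at most $\sqrt{l!}\,(N/L)^{l/2}$. The moments of $N/L$ are bounded.

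**Step 2. Three tests.** Put $w_i=\sqrt{2/M}\sin(\pi i/M)$ for $0\le i\le M$, and $w_i=0$ otherwise. Let $\rho_i=\sum_sw_sw_{s+i}$. Then $\rho_0=1$, $0\le\rho_i\le1$, and $\rho_i=0$ for $|i|\ge M$. Also

$$1-\rho_i=\tfrac12\sum_s(w_{s+i}-w_s)^2\le C/M^2\qquad(|i|\le2).\tag{14}$$

The matrix $\rho=(\rho_{j-k})_{j,k\in K}$ is positive semidefinite, with norm at most $(\sum w_i)^2\le M$. Traces below are over $K$.

Let $\mathcal A_\tau$ be the event that

$$\sum_{k\in K}(V_k-\mu_k)^4\le2|K|,\qquad\max_z\Big|\frac1q\sum_{k\in K,\ k\equiv z}(V_k-\mu_k)\Big|\le\frac\omega{\sqrt m},$$

$$(V-\mu)'\rho(V-\mu)\le\operatorname{tr}(\rho\Gamma)+\frac m{\omega L}.$$

Before clipping, under $Q_{f_\tau}$ each fourth moment is $4/3$ and the quadratic form has variance $O(mM)$. By (12), $Q_{f_\tau}(\mathcal A_\tau)\to1$ uniformly in $\tau$.

Call $\tau$ *good* if

$$\sum_{k\in K}E_\tau(V_k-\mu_k)^4\le3|K|,\qquad\max_z|g_z(\tau)|\le\frac{2\omega}{\sqrt m},\qquad\operatorname{tr}(\rho\operatorname{Cov}_\tau V)\le\operatorname{tr}(\rho\Gamma)+\frac{3m}{\omega L}.\tag{15}$$

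We claim that if $\tau$ is not good, then $\mathcal A_\tau$ has probability $o(1)$ under the map.

If the first condition fails, use Chebyshev's inequality: the sum of fourth powers has variance $O(m\log^8n)$. Suppose then that it holds. Write $V-\mu=\xi+e$ with $\xi=V-E_\tau V$, so that $\sum E_\tau\xi_k^4\le Cm$. The five averages have variance $O(1/m)$, which deals with failure of the second condition.

For the third condition, expand $\operatorname{Var}_\tau(\xi'\rho\xi)$ into the terms $\operatorname{Cov}_\tau(\xi_j\xi_k,\xi_{j'}\xi_{k'})$. Link two of the four indices if they differ by at most three. A term vanishes unless all four are connected, or they form two linked pairs, each joining one of $j,k$ to one of $j',k'$. Since only $|j-k|<M$ contributes, each index occurs in $O(M)$ nonzero terms. Each term is bounded by the sum of its four fourth moments. Hence

$$\operatorname{Var}_\tau(\xi'\rho\xi)\le CM\sum E_\tau\xi_k^4\le CmM.$$

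The rest of the quadratic form is $e'\rho e+2e'\rho\xi$. It vanishes if $e'\rho e=0$, and otherwise it is at least $-(e'\rho\xi)^2/(e'\rho e)$. The last ratio has expectation at most $\|\rho\|_{op}\|\operatorname{Cov}_\tau V\|_{op}\le CM\log^2n=o(m/(\omega L))$. Together with (12), this proves the claim.

It now suffices to show that the good set has probability $o(1)$ under the uniform distribution of $\tau$. All cells used lie in $[0,1/2]$. So (4), followed by averaging over $u$ and $\tau$, will give a $\tau$ for which $\mathcal A_\tau$ has probability $o(1)$ under the original map.

**Step 3. Small bias usually has small derivatives.** We show that, apart from a set of probability $o(1)$, good points satisfy

$$\Big|\sum_{|i|\le2}d_{z,i}\Big|\le\frac1{\omega L},\qquad|d_{z,i}|\le\omega^2b\quad\text{for all }z,i.\tag{16}$$

Fix $a$ and $z$. Divide the $t$ interval into $\lceil L^{1/16}\rceil$ equal pieces. On each piece let $P$ be a Taylor polynomial of $g_z$ of degree 20. The errors in the function and its first derivative are $O(L^{-5/4}\log n)$. By (12), (13) and (15), a good point violating the first inequality of (16) has

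$$|P|\le3\omega L^{-9/8},\qquad|P'|\ge1/(2\omega L).$$

On each of the at most 20 intervals of monotonicity of $P$, such points have measure at most $12\omega^2L^{-1/8}$. Their total measure is $O(\omega^2L^{-1/16})=o(1)$.

If $b=1$, the second inequality of (16) holds at all good points, since Cauchy-Schwarz and (15) give $|d_{z,i}|\le C$. If $b<1$, then $b=B/(\beta\sqrt m)$. Vary $a_{(z+i)\bmod5}$ over $[0,\beta]$ with the other coordinates fixed. The derivative $d_{z,i}$ changes by at most $C\beta\log n$, which is $o(b)$ by (12). If $|d_{z,i}|>\omega^2b$ somewhere on this segment, it therefore has constant sign and modulus at least $\omega^2b/2$ throughout. The good points then occupy a fraction at most $8/(\omega b\beta\sqrt m)=8/(B\omega)$ of the segment. This proves the assertion.

**Step 4. The output nearly reproduces the score.** Let $K^+=\{3,\dots,5q+6\}$. For each integer $s$ put

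$$R_s^\tau=\sum_{k\in K}w_{k-s}V_k-\sum_{j\in K^+}w_{j-s}S_j^\tau,\qquad\mathcal R(\tau)=\sum_s\operatorname{Var}_\tau R_s^\tau.$$

Expanding the variances gives

$$\mathcal R(\tau)=\operatorname{tr}(\rho\operatorname{Cov}_\tau V)-\operatorname{tr}(\rho\Gamma)-2q\sum_z\sum_{|i|\le2}\rho_id_{z,i}+O(1),$$

where the last term comes from the four indices in $K^+\setminus K$. Write $\rho_i=1-(1-\rho_i)$. At a good point satisfying (16), relations (12), (14) and (15) yield

$$\mathcal R(\tau)\le\frac{Cm}{\omega L}.\tag{17}$$

**Step 5. This cannot happen at two separated points.** We claim that for all $\tau=(t,a)$ and $\tau'=(t',a)$,

$$\mathcal R(\tau)+\mathcal R(\tau')\ge c(t-t')^2\,\frac mL.\tag{18}$$

Let $\nabla_kR$ be the change in $R$ when the data in cell $I_k$ are replaced by an independent copy. Each $R_s^\tau$ is a sum of functions of at most four cells. So its orthogonal decomposition over the independent cells (Efron and Stein (1981)) has components $R_{\mathcal I}$ only for sets $\mathcal I$ of at most four cells. Therefore

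$$\sum_kE_\tau(\nabla_kR_s^\tau)^2=2\sum_{\mathcal I}|\mathcal I|\,E_\tau R_{\mathcal I}^2\le8\operatorname{Var}_\tau R_s^\tau.\tag{19}$$

Put $\psi_s=\sum_{j\in K^+}w_{j-s}\Lambda_j$. As functions of the data,

$$R_s^\tau-R_s^{\tau'}=\frac{t-t'}L\sum_i\psi_s(X_i).$$

Thus $\nabla_kR_s^\tau-\nabla_kR_s^{\tau'}=(t-t')\Delta$, where $\Delta$ depends only on the design and $E\Delta^2=2(m/L)\int_{I_k}\psi_s^2$.

The two differences involve at most seven cells and the copy. Let $N$ be the total count in these, a Poisson variable of mean at most $8L$. Condition on their design points. If $N\le16L$, the laws of their responses under $\tau$ and $\tau'$ are normal, with identity covariance and means at distance at most 4. The minimum of the two densities has integral at least $2\Phi(-2)$. Using $x^2+y^2\ge(x-y)^2/2$, we get

$$E_\tau(\nabla_kR_s^\tau)^2+E_{\tau'}(\nabla_kR_s^{\tau'})^2\ge\Phi(-2)(t-t')^2E[\Delta^2;N\le16L].$$

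On $I_k$ the function $\psi_s$ is linear and nonnegative, so $\Delta^2\le3(N/L)^2m\int_{I_k}\psi_s^2$. The exponential Poisson tail bound then gives $E[\Delta^2;N\le16L]\ge(m/L)\int_{I_k}\psi_s^2$. Sum over $k$ and $s$. Since $m\sum_s\int\psi_s^2\ge\frac23|K|$, inequality (19) gives (18).

By (17) and (18), for each $a$ the good points satisfying (16) have $t$ in a set of diameter $O(\omega^{-1/2})$. With Step 3, this shows that the good set has probability $o(1)$. By Step 2 the proof is complete. □

### 6.2 Proof of Theorem 5.2

It suffices to construct a map of range $7r$ when $L=nr$ satisfies $L/n^{2/7}\to\infty$ and $L\le n^{2/7}\log n$. Draw the design as part of $U$.

Let a dyadic interval $J$ have left endpoint $x_J$ and contain the $N$ design points $X_{(1)}<\dots<X_{(N)}$. Put $e_J=N/(n|J|)-1$. Call $J$ *regular* if

$$|e_J|\le L^{-1/2},\qquad\max_i\big|X_{(i)}-x_J-i|J|/N\big|\le r.$$

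Generation zero consists of the dyadic intervals with $L^2/2<n|J|\le L^2$. Bisect irregular intervals repeatedly, and keep the regular ones.

The Dvoretzky-Kiefer-Wolfowitz inequality (Massart (1990)) states that the empirical distribution function of $N$ independent points deviates from the true one by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$. Combine it with the Chernoff bound for $N$. An interval of generation $g$, with $2^g\le2\log^2n$, is irregular with probability at most $Ce^{-c2^g}$. So with probability tending to one the bisection ends within these generations. On the complementary event use an arbitrary output that ignores $Z$.

Divide a retained interval $J$ into $N$ equal pieces. Dividing the increments of $Z$ by the lengths of the pieces gives independent normal variables of variance $1+e_J$. Arrange the pieces in a cycle as in Section 5.2. Apply the centred moving average $A$ with $2\lfloor L\rfloor+1$ equal weights, which is possible since $N\ge cL^2/\log^2n$. Add independent $N(0,(I-(1+e_J)A^2)_+)$ noise, and assign the $i$th result to $X_{(i)}$ as its response.

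This response uses only increments of $Z$ within $7r$ of $X_{(i)}$. Its conditional mean is an average of $f$ over that neighbourhood, with density at most $2/r$. By Jensen's inequality, the squared errors in the means sum to at most

$$\frac2r\sum_{i=1}^n\int_{|y-X_i|\le7r}(f(y)-f(X_i))^2\,dy.$$

By (1) this has expectation at most $Cnr^{2\alpha}$, which tends to zero because $\alpha>7/10$.

The conditional covariance on $J$ is $I+((1+e_J)A^2-I)_+$. The eigenvalues $a_j$ of $A$ are values of the normalized Dirichlet kernel, so $1-a_j^2\ge c\min\{1,(jL/N)^2\}$ for $|j|\le N/2$. The excess eigenvalues are at most $|e_J|$, and they vanish unless $1-a_j^2<|e_J|$. Since $|e_J|\le L^{-1/2}$ and $N\le2L^2$, their squares sum to at most

$$C(e_J^2+L|e_J|^{5/2}).\tag{20}$$

For a fixed interval of generation $g$, binomial moment bounds show that (20) has root mean square at most $C2^{5g/4}L^{-3/2}$. There are at most $2^{g+1}n/L^2$ such intervals. For $g\ge1$, an interval is retained only if its parent is irregular. By Cauchy-Schwarz, the expected sum of (20) over retained intervals is at most

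$$C\sum_{g\ge0}\frac{2^gn}{L^2}\,e^{-c2^g}\,2^{5g/4}L^{-3/2}\le\frac{Cn}{L^{7/2}}\to0.$$

Apply (2) conditionally on the design to obtain the first assertion. The second follows from it and Theorem 5.1. □
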